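# Minimax Rates for Data-Stitching: Auditing Coordinated Upcoding with Shared but Informative Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Medicare Advantage insurers earn more when they report more diagnoses, and auditors lack a correctly coded population for comparison. Data-stitching recovers the misreporting rate of one diagnosis from an upcoded and a downcoded dataset, given a downstream anchor that responds to no other diagnosis. We determine how accurately this rate can be estimated when anchors are shared and all $N$ diagnoses are misreported jointly by unknown strategies.

We assume that the populations overlap and that the two datasets alter each record with probability at most $\beta_+<1$ and $\beta_-<1$. The anchor law given the true diagnoses must be common to both up to total variation $\varepsilon$. Some unknown function of the anchors, in a model of bounded complexity, must be unbiased for the audited diagnosis. If the number of true diagnoses has a geometric tail with ratio $q$, the minimax error from $n$ samples, in the worst case over $N$, has order

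$$(n^{-1/2}+\varepsilon)^{1/(1+\alpha_+)}+n^{-\min\{1/2,\,(1-\alpha_-)_+\}},\qquad \alpha_\pm=\frac{(\log[\beta_\pm/(1-\beta_\pm)])_+}{\log(1/q)}.$$

The second term gains a factor $\sqrt{\log n}$ at $\alpha_-=1/2$. Thus, in this model, coordinated upcoding can only slow an audit, whereas heavy downcoding in the reference data can make uniformly consistent estimation impossible.

## 1. Introduction

Payment models invite manipulation of their inputs (Hardt et al., 2016). In Medicare Advantage (MA), this takes the form of upcoding: reporting diagnoses that a beneficiary does not have (Geruso and Layton, 2020). The natural comparison group, Traditional Medicare (TM), has the opposite defect, because true diagnoses often go unrecorded.

Zapzalka et al. (2026) turned these opposite defects into an auditing method, SCaMEr. A diagnosis absent from an MA record is truly absent, and one present in a TM record is truly present. Stitching these two groups together calibrates an *anchor*, such as a prescription, which then reveals the share of false MA diagnoses.

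The argument breaks down when a prescription responds to several diagnoses. No record then certifies all the relevant diagnoses unless they are all absent in MA or all present in TM. Zapzalka et al. (2026) regard stitching on many features as impractical and use sensitivity bounds instead. Yet shared anchors are common, and a strategic insurer can choose which diagnoses to add after seeing the whole record. It has been unclear whether an audit can succeed in this setting, and at what sample size.

We answer both questions under the assumptions of Section 3.2. These require directional misreporting that sometimes leaves each record unchanged, overlapping populations, and nearly invariant anchors that are jointly informative within a model of bounded complexity. We make four contributions.

1. We give an estimator whose error, under a geometric tail for the number of diagnoses, has no explicit dependence on $N$. It needs no knowledge of how often the insurer alters records (Theorem 1).
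2. We prove a lower bound that matches in $n$ and $\varepsilon$ in every regime, including the logarithmic one (Theorem 2).
3. When $\alpha_-<1$, we show that invariance violations of size $\varepsilon$ leave a worst-case ambiguity of exact order $\varepsilon^{1/(1+\alpha_+)}$ (Corollary 1).
4. Without the tail condition, we find a threshold at one half. The rate is parametric when both alteration bounds are below it. Exponentially many samples in $N$ are needed when either is above it (Theorem 3).

### Generalizable Insights about Machine Learning in the Context of Healthcare

With informative anchors, an audit does not need many records that are known to be entirely correct. It can use the fact that some records are correct, without knowing which.

The two directions of error also play different roles. Upcoding moves records toward rare, heavily diagnosed profiles, and the rarity of those profiles limits the damage. Downcoding moves records from rare profiles toward common ones. The quality of the government's own data can therefore matter more than the insurer's behavior.

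## 2. Related Work

**Misreporting Detection.** Chang et al. (2024) rank agents by their tendency to game. Zapzalka et al. (2025) identify misreporting rates from a clean reference, and Zapzalka et al. (2026) replace that reference by stitching. Enache and Rose (2026) compare incident coding in MA and TM with an adjustment for undercoding. We know of no earlier minimax rate for stitching under joint misreporting.

**Measurement Error.** Misclassification can be identified using instruments or conditionally independent measurements (Hu, 2008; Kasahara and Shimotsu, 2022). Zhou and Tchetgen Tchetgen (2024) and Egami and Shin (2026) develop inference from several such measurements. Hu and Sasaki (2017) exploit oppositely triangular errors in paired measurements of one latent variable, an idea related to our identification step. We have one report per person, from different populations. Our main concern is how the difficulty of inversion grows over $2^N$ latent states.

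**Bridge Functions and Bounded Noise.** We borrow bridge functions from proximal causal inference (Miao et al., 2018), and fit them by adversarial moment matching (Dikkala et al., 2020; Kallus et al., 2021). Testing a residual against its own sign follows Yatracos (1985). Our bound on alteration probabilities is an analogue of bounded label noise (Massart and Nédélec, 2006), although we allow it to exceed one half.

**Population Recovery.** The closest rate result is that of Polyanskiy et al. (2017), building on Moitra and Saks (2013). They find a dimension-free rate with an elbow at erasure probability one half. Their channel is known and acts independently on coordinates. Our two channels are unknown and may couple all coordinates, and the anchor law is unknown too.

## 3. Preliminaries

### 3.1. Setup

A beneficiary has true diagnoses $X^*\in\{0,1\}^N$, reported diagnoses $X\in\{0,1\}^N$, covariates $C$, and a vector of anchors $Y$. Write $|x|=\sum_i x_i$, and compare records coordinatewise. Let $P_+$ describe MA and $P_-$ describe TM. We observe $n$ independent draws of $(X,C,Y)$ from each.

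We audit diagnosis 1. Its misreporting rate is

$$\mathrm{MR}=\theta/\pi,\qquad \theta=P_+(X_1=1,X_1^*=0),\qquad \pi=P_+(X_1=1).$$

### 3.2. Assumptions

**Assumption 1 (Directional, incomplete misreporting).** *Under $P_+$, $X\ge X^*$. Under $P_-$, $X\le X^*$. For some $\beta_\pm\in(0,1)$,*
$$P_\pm(X\ne X^*\mid X^*,C)\le\beta_\pm .$$

The decision to alter a record, and the alteration itself, may otherwise depend arbitrarily on $(X^*,C)$.

**Assumption 2 (Approximate invariance).** *There are an unknown kernel $F$ and a given $\varepsilon\in[0,1]$ such that, under both $P_\pm$, the law of $Y$ given $(X^*,X,C)$ is within total variation $\varepsilon$ of $F(\cdot\mid X^*,C)$.*

The parameter $\varepsilon$ covers hidden confounders that differ between programs, differences in prescribing, and misreporting based on private information.

**Assumption 3 (Overlap).** *The law of $(X^*,C)$ under $P_+$ is at most $W$ times its law under $P_-$. Also, $\pi\ge\pi_0>0$.*

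For a bounded function $h(y,c)$, define its *residual*
$$g_h(z,c)=\int h(y,c)\,F(dy\mid z,c)-z_1 .$$
We call $h$ a *bridge* if $g_h=0$.

**Assumption 4 (Informative anchors).** *The auditor knows a class $\mathcal H$ of functions with values in $[1-B,B]$ that contains a bridge. The auditor also knows a class $\mathcal S$ of $\pm1$-valued functions of $(z,c)$ such that each $h\in\mathcal H$ has some $s\in\mathcal S$ with $s\,g_h=|g_h|$. Both classes are pointwise measurable and have VC-subgraph dimension at most $V$, where $V\ge1$.*

For example, suppose $M$ binary anchors have mean $b+\Lambda\phi(z)$. Here $\phi$ lists $D$ monomials including $z_1$, and the unknown matrix $\Lambda$ has full column rank. Every anchor may depend on every diagnosis, yet some affine function of $Y$ is a bridge. Bounded affine functions and halfspaces in $\phi$ give $V=O(M+D)$.

**Assumption 5 (Comorbidity tail).** *For some $q\in(0,1)$ and $K<\infty$, $P_\pm(|X^*|\ge j)\le Kq^j$ for all $j\ge0$.*

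Throughout, set
$$\rho_\pm=\max\Big\{1,\frac{\beta_\pm}{1-\beta_\pm}\Big\},\qquad \alpha_\pm=\frac{\log\rho_\pm}{\log(1/q)}.$$
The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $\beta_\pm,q,K,W,B,\pi_0$.

### 3.3. Prior work: Zapzalka et al. (2026)

With one diagnosis, one anchor, and no covariates, SCaMEr computes $\mathrm{MR}=\mathbb E_+[1-h(Y)\mid X=1]$, where
$$h(y)=\frac{y-\mathbb E_+[Y\mid X=0]}{\mathbb E_-[Y\mid X=1]-\mathbb E_+[Y\mid X=0]}.$$
In our terms, it finds a bridge by requiring mean zero among MA negatives and mean one among TM positives. We impose the same requirements across reported comorbidity profiles. The difficulty is that those profiles are themselves manipulated.

## 4. Methods

### 4.1. Identification

Let $\theta(h)=\mathbb E_+[X_1(1-h(Y,C))]$.

**Proposition 1 (Identification with shared anchors).** *Suppose Assumptions 1–3 hold with $\varepsilon=0$, and a bounded bridge exists. Then the equations*
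$$\mathbb E_+[h\mid X,C]=0\ \text{ on }\{X_1=0\},\qquad \mathbb E_-[h\mid X,C]=1\ \text{ on }\{X_1=1\}$$
*have a bounded solution, and every bounded solution satisfies $\mathrm{MR}=\theta(h)/\pi$.*

*Conversely, suppose $Y$ takes finitely many values, there are no covariates, and $F$ has no bridge. If $W>1$ and $\pi_0\le1/2$, two models satisfying Assumptions 1–3 have this same $F$, the same observed law, and different rates. TM can be taken to be truthful in both.*

Thus, for finite anchors, a bridge would be needed even with clean reference data. All proofs are in Appendix A.

### 4.2. The Estimator

Fix an integer $\ell\ge1$ and define
$$v(j)=\frac1{1-\beta_-}\sum_{0\le i<\min(j,\ell)}\Big(\frac{\beta_-}{1-\beta_-}\Big)^i .$$
We measure violations of the two stitching equations by
$$D_+(h)=\sup_{s\in\mathcal S,\ 0\le j\le N}\big|\mathbb E_+[(1-X_1)\mathbf 1\{|X|\le j\}\,s(X,C)\,h(Y,C)]\big|,$$
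$$D_-(h)=\sup_{s\in\mathcal S}\big|\mathbb E_-[X_1\,v(|X|)\,s(X,C)\,(h(Y,C)-1)]\big|.$$

Hats denote sample versions. Given $\eta_\pm>0$, let $\hat h\in\mathcal H$ minimize
$$\hat D_+(h)/\eta_++\hat D_-(h)/\eta_-$$
to within an additive 1. The estimate $\widehat{\mathrm{MR}}$ is $\hat\theta(\hat h)/\hat\pi$ clipped to $[0,1]$, or zero if $\hat\pi=0$.

For $t\in(0,1]$, let
$$\psi_\alpha(t)=\begin{cases}t^{1/2},&\alpha<1/2,\\ (t\log(e/t))^{1/2},&\alpha=1/2,\\ t^{1-\alpha},&1/2<\alpha<1,\\ 1,&\alpha\ge1.\end{cases}$$

**Theorem 1 (Upper bound).** *Let Assumptions 1–5 hold, with $t=V/n\le1$. Let $\ell$ be the least positive integer with $q^\ell\le t$, and take $\eta_+=\sqrt t+\varepsilon$ and $\eta_-=\psi_{\alpha_-}(t)+\varepsilon$. Then, for every $N$,*
$$\mathbb E\,|\widehat{\mathrm{MR}}-\mathrm{MR}|\ \lesssim\ \big(\sqrt{V/n}+\varepsilon\big)^{1/(1+\alpha_+)}+\psi_{\alpha_-}(V/n).$$

The estimator does not use $\beta_+$, so it attains the bound for every value of $\beta_+$ that the insurer satisfies.

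### 4.3. Estimation Limits

**Theorem 2 (Matching lower bound).** *Fix $\beta_\pm,q\in(0,1)$, $K\ge1/q$, $W\ge3$, $B\ge9$, and $\pi_0\le1/4$. There are constants $n_0,\kappa$ for which the following holds. Let $n\ge n_0$, $N\ge\kappa\log n$, and $\varepsilon\in[0,1]$. With two binary anchors, no covariates, and the two-element classes $\mathcal H,\mathcal S$ of Appendix A.5, every estimator $T$ satisfies*
$$\sup\ \mathbb E\,|T-\mathrm{MR}|\ \gtrsim\ (n^{-1/2}+\varepsilon)^{1/(1+\alpha_+)}+\psi_{\alpha_-}(1/n),$$
*where the supremum is over models satisfying Assumptions 1–5.*

For fixed $V$, Theorems 1 and 2 determine the minimax rate. As an example, take $q=1/2$ and $\varepsilon=0$.

| MA bound $\beta_+$ | TM bound $\beta_-$ | Minimax error, worst case over $N$ |
|---|---|---|
| $1/2$ | $1/2$ | $n^{-1/2}$ |
| $2/3$ | $1/10$ | $n^{-1/4}$ |
| $4/5$ | $1/10$ | $n^{-1/6}$ |
| $1/10$ | $2/3$ | bounded away from zero |

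The exponents come from cancellation along a chain of records. An error in a candidate bridge at one profile can be masked by an opposite error among records moved into that profile. Each step lets the hidden error grow by the factor $\rho_\pm$. Under upcoding, the chain runs toward rarer profiles, and growth stops when $\rho_+^kn^{-1/2}$ reaches the available mass $q^k$. Under downcoding, the chain can start at a profile of mass $q^k=1/n$, which is barely sampled, and deliver an error of $(\rho_-q)^k$.

### 4.4. Sensitivity Analysis

**Corollary 1.** *Take the constants of Theorem 2, and suppose $\alpha_-<1$. Consider pairs of models that satisfy Assumptions 1–5 with common classes $\mathcal H,\mathcal S$ and have the same observed law. The supremum of the difference between their misreporting rates, over all $N$ and all such pairs, has order $\varepsilon^{1/(1+\alpha_+)}$.*

When $\beta_+>1/2$, no sensitivity interval of width $O(\varepsilon)$ is therefore valid uniformly in $N$. Coordinated upcoding amplifies hidden confounding.

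### 4.5. Two Variants of the Model

We first remove the tail condition.

**Theorem 3 (Threshold at one half).** *Let Assumptions 1–4 hold with $\beta_-\ne1/2$, and put $\rho=\max(\rho_+,\rho_-)$. With $\ell=N$, $\eta_+=\sqrt{V/n}+\varepsilon$, and $\eta_-=v(N)\eta_+$,*
$$\mathbb E\,|\widehat{\mathrm{MR}}-\mathrm{MR}|\lesssim\min\{1,\rho^N(\sqrt{V/n}+\varepsilon)\}.$$
*For $N\ge3$, with $W,B,\pi_0$ and the classes as in Theorem 2, every estimator has worst-case error $\gtrsim\min\{1,\rho^N(n^{-1/2}+\varepsilon)\}$.*

Next, suppose TM omits diagnoses independently. Long records are then almost always altered, so a bound on whole records is wasteful. A different set of test functions handles this case.

**Proposition 2 (Independent omissions).** *In Theorem 1, replace the bound $\beta_-$ by the following condition: given $(X^*,C)$, TM omits each true diagnosis $i$ independently with an unknown fixed probability $\nu_i\le\nu$, where $\nu\in(0,1)$ is known. Define $\alpha_-$ using $\rho_-=(1+\nu)/(1-\nu)$. If $n\ge3$ and $t=(V+N)\log n/n\le1$, a modified estimator has expected error*
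$$\lesssim(\sqrt{V/n}+\varepsilon)^{1/(1+\alpha_+)}+\psi_{\alpha_-}(t),$$
*with constants depending on $\nu$ in place of $\beta_-$.*

## 5. Discussion

Shared anchors and coordinated misreporting do not by themselves confine an auditor to partial identification. Under our assumptions with $\varepsilon=0$, the worst-case rate of convergence is set by two exponents. Each compares the odds of altering a record with the decay of the comorbidity distribution. The insurer's exponent only slows convergence, while the reference population's exponent can stop it.

**Limitations.** A bridge generally requires several anchors. One binary prescription shared by several diagnoses will usually not supply it. The constants $V$, $B$, and $W$ may grow with $N$ in an application, and we have not proved optimal dependence on them. We also do not prove that Proposition 2 is optimal. Assumption 1 excludes an insurer that always alters some type of record. The lower bounds describe worst cases, which real coding practices need not approach. Finally, our guarantees are statistical: we give no polynomial-time algorithm for general $\mathcal H,\mathcal S$ and no evaluation on claims data.

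## References

Chang, T., Warrenburg, L., Park, S.-H., Parikh, R. B., Makar, M., and Wiens, J. Who's gaming the system? A causally-motivated approach for detecting strategic adaptation. *NeurIPS*, 2024.

Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. Minimax estimation of conditional moment models. *NeurIPS*, 2020.

Egami, N., and Shin, S. Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294, 2026.

Enache, O. M., and Rose, S. Time-to-event estimation with unreliably reported events in Medicare health plan payment. arXiv:2602.04092, 2026.

Geruso, M., and Layton, T. Upcoding: Evidence from Medicare on squishy risk adjustment. *Journal of Political Economy*, 2020.

Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. *ITCS*, 2016.

Hu, Y. Identification and estimation of nonlinear models with misclassification error using instrumental variables. *Journal of Econometrics*, 2008.

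Hu, Y., and Sasaki, Y. Identification of paired nonseparable measurement error models. *Econometric Theory*, 2017.

Kallus, N., Mao, X., and Uehara, M. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv preprint, 2021.

Kasahara, H., and Shimotsu, K. Identification of regression models with a misclassified and endogenous binary regressor. *Econometric Theory*, 2022.

Massart, P., and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

Moitra, A., and Saks, M. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

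van der Vaart, A. W., and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

Zapzalka, D., Chang, T., Warrenburg, L., Park, S.-H., Shenfeld, D. K., Parikh, R. B., Wiens, J., and Makar, M. Disentangling misreporting from genuine adaptation in strategic settings: A causal approach. *NeurIPS*, 2025.

Zapzalka, D., Mittal, M., Wiens, J., and Makar, M. Estimating upcoding in Medicare Advantage: Identifying contributors, costs, and mechanisms. 2026.

Zhou, Y., and Tchetgen Tchetgen, E. Causal inference with a hidden treatment. arXiv:2405.09080, 2024.

## Appendix A. Proofs for Theoretical Results

In Lemmas 1 and 2, Assumptions 1–3 hold, $h$ takes values in $[1-B,B]$, and $s\in\mathcal S$ satisfies $s\,g_h=|g_h|$. We write $g=g_h(X^*,C)$, so $|g|\le B$.

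### A.1. Proof for Lemma 1

The first lemma bounds the residual at the true record using a test evaluated at the reported record.

**Lemma 1.** *For an integer $k\ge0$, let $w(j)=\rho_+^{(k-j)_+}$. Then*
$$\mathbb E_+[|g|X_1(1-X_1^*)]\le\mathbb E_+[(1-X_1)w(|X|)s(X,C)g]+B\mathbf 1\{\beta_+>\tfrac12\}P_+(|X^*|\ge k),\tag{1}$$
$$\mathbb E_-[|g|X_1^*]\le\mathbb E_-[X_1v(|X|)s(X,C)g]+2Bv(\ell)P_-(|X^*|>\ell).\tag{2}$$

**Proof.** Condition on $(X^*,C)=(z,c)$, and put $j=|z|$.

For (1), both integrands vanish if $z_1=1$. Suppose $z_1=0$. Let $u\ge1-\beta_+$ be the conditional probability that $X=z$, and let $b$ be that of $X_1=1$. On the remaining event, $|X|\ge j+1$. Since $w$ is nonincreasing and at least 1,
$$\begin{aligned}
\mathbb E_+[(1-X_1)w(|X|)s(X,C)g-X_1|g|\mid z,c]
&\ge|g|\{uw(j)-(1-u-b)w(j+1)-b\}\\
&\ge|g|\{(1-\beta_+)w(j)-\beta_+w(j+1)\}.
\end{aligned}$$
For $j<k$, the last factor is nonnegative because $(1-\beta_+)\rho_+\ge\beta_+$. For $j\ge k$, it equals $1-2\beta_+\ge-\mathbf 1\{\beta_+>1/2\}$. Averaging gives (1).

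For (2), both integrands vanish if $z_1=0$. If $z_1=1$, an altered record has $|X|\le j-1$. Since $v$ is nondecreasing,
$$\mathbb E_-[X_1v(|X|)s(X,C)g\mid z,c]\ge|g|\{(1-\beta_-)v(j)-\beta_-v(j-1)\}.$$
The last factor equals 1 for $1\le j\le\ell$. For $j>\ell$, it is at least $-v(\ell)\ge1-2v(\ell)$. Averaging gives (2). ∎

### A.2. Proof for Lemma 2

**Lemma 2.** *For every integer $k\ge0$,*
$$\begin{aligned}|\theta(h)-\theta|\le{}&\rho_+^k\{D_+(h)+4B\varepsilon\}+B\mathbf 1\{\beta_+>\tfrac12\}P_+(|X^*|\ge k)\\&+W\{D_-(h)+2B\varepsilon\,\mathbb E_-v(|X|)+2Bv(\ell)P_-(|X^*|>\ell)\}.\end{aligned}$$

**Proof.** By Assumption 2,
$$\mathbb E_\pm[h\mid X^*,X,C]=X_1^*+g+\xi_\pm,\qquad|\xi_\pm|\le2B\varepsilon.\tag{3}$$
Hence $\theta(h)-\theta=-\mathbb E_+[X_1(g+\xi_+)]$. Overlap gives
$$|\theta(h)-\theta|\le\mathbb E_+[|g|X_1(1-X_1^*)]+W\,\mathbb E_-[|g|X_1^*]+2B\varepsilon .$$

Now apply Lemma 1. On $\{0,\dots,N\}$, the function $w$ is a nonnegative combination of the indicators $\mathbf 1\{\cdot\le j\}$, with coefficients summing to $w(0)=\rho_+^k$. Also, $X_1=0$ forces $X_1^*=0$ under $P_+$. By (3), the expectation on the right of (1) is therefore at most $\rho_+^k\{D_+(h)+2B\varepsilon\}$.

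Under $P_-$, $X_1=1$ forces $X_1^*=1$. The expectation on the right of (2) is therefore at most $D_-(h)+2B\varepsilon\,\mathbb E_-v(|X|)$. Adding the bounds proves the lemma. ∎

### A.3. Proof of Proposition 1

By (3), a bridge solves the equations. For any bounded solution $h$, apply Lemma 2 with $B$ large enough, $\mathcal S$ the class of all measurable sign functions, $k=N+1$, and $\ell=N$. Every term on the right vanishes, so $\theta(h)=\theta$.

For the converse, the function $z\mapsto z_1$ is outside the column space of the matrix $F$. Hence there is a vector $u$ with
$$\sum_zu(z)F(\cdot\mid z)=0,\qquad\sum_zu(z)z_1\ne0.$$
Summing the first identity over $y$ gives $\sum_zu(z)=0$.

Let $X^*$ be uniform in both populations, and let TM be truthful. Let MA replace each record by the all-ones record $\mathbf 1$ with probability $\beta_+/2$. Form a second model by adding $\delta u(z)$ to $P_+(X^*=z,X=\mathbf 1)$ for every $z$. For small $\delta\neq0$, Assumptions 1–3 still hold. The observed law is unchanged, but $\theta$ changes by $-\delta\sum_zu(z)z_1\ne0$. ∎

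### A.4. Proof for Theorem 1

The claim is trivial if $\alpha_-\ge1$ or $\eta_+\ge1$, so assume neither holds. Write $\psi=\psi_{\alpha_-}(t)$.

*Step 1: the weights.* Since $|X|\le|X^*|$ under $P_-$,
$$\mathbb E_-v(|X|)^p\le K\sum_{j=1}^\ell v(j)^pq^j,\qquad p=1,2.$$
If $\beta_-\le1/2$, then $v(j)\le2j$. Otherwise, $v(j)\le q^{-\alpha_-j}/(2\beta_--1)$. Also, $qt\le q^\ell\le t$ and $\ell\lesssim\log(e/t)$.

The sum for $p=1$ is therefore bounded. The sum for $p=2$ is $O(1)$, $O(\ell)$, or $O(t^{1-2\alpha_-})$, according as $\alpha_-$ is below, equal to, or above $1/2$. Consequently,
$$\mathbb E_-v(|X|)\lesssim1,\qquad\sqrt{t\,\mathbb E_-v(|X|)^2}\lesssim\psi,\qquad v(\ell)q^\ell\lesssim\psi.\tag{4}$$

*Step 2: sampling error.* We use Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). The first states that a VC-subgraph class of dimension at most $V$, with envelope $\Phi$, has log covering number $O(V\log(e/\delta))$ at radius $\delta\|\Phi\|_{L^2(Q)}$, uniformly in $Q$. By the second, any pointwise measurable class with this entropy bound satisfies
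$$\mathbb E\sup_f|\hat{\mathbb E}f-\mathbb Ef|=O\big(\|\Phi\|_{L^2(P)}\sqrt{V/n}\big).$$

The entropy bound is preserved by products of a fixed number of bounded classes, by multiplying nets. It is also preserved under multiplication by a fixed function, by reweighting $Q$ with its square.

Let $\Delta_0,\Delta_+,\Delta_-$ be the suprema over $\mathcal H$ of the absolute errors in $\hat\theta,\hat D_+,\hat D_-$. We obtain
$$\mathbb E\Delta_0+\mathbb E\Delta_+\lesssim\sqrt{V/n},\qquad\mathbb E\Delta_-\lesssim\sqrt{(V/n)\,\mathbb E_-v(|X|)^2}.\tag{5}$$

*Step 3: the fitted bridge.* Let $h^*\in\mathcal H$ be a bridge. By (3), $D_+(h^*)\le2B\varepsilon$ and $D_-(h^*)\le2B\varepsilon\,\mathbb E_-v(|X|)$. The definition of $\hat h$ gives
$$\frac{D_+(\hat h)}{\eta_+}+\frac{D_-(\hat h)}{\eta_-}\le1+\frac{D_+(h^*)+2\Delta_+}{\eta_+}+\frac{D_-(h^*)+2\Delta_-}{\eta_-}.$$
By (4) and (5), the right side has bounded expectation. Thus $\mathbb ED_\pm(\hat h)\lesssim\eta_\pm$. Lemma 2 now yields, for every $k$,
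$$\mathbb E|\hat\theta(\hat h)-\theta|\lesssim\rho_+^k\eta_++\mathbf 1\{\beta_+>\tfrac12\}q^k+\psi+\varepsilon .$$

If $\beta_+\le1/2$, take $k=0$. Otherwise take $k=\lceil\log(1/\eta_+)/\log(\rho_+/q)\rceil$. Since $\rho_+=q^{-\alpha_+}$, the first two terms are $\lesssim\eta_+^{1/(1+\alpha_+)}$. The same bound holds for $\varepsilon$.

*Step 4: the ratio.* Both rates lie in $[0,1]$, and clipping cannot increase the error. Hence
$$\pi|\widehat{\mathrm{MR}}-\mathrm{MR}|\le\hat\pi|\widehat{\mathrm{MR}}-\mathrm{MR}|+|\hat\pi-\pi|\le|\hat\theta(\hat h)-\theta|+2|\hat\pi-\pi|.$$
Finally, $\pi\ge\pi_0$ and $\mathbb E|\hat\pi-\pi|\le n^{-1/2}$. ∎

### A.5. Proof for Lemma 3

All the lower bounds use one construction. Let $Y\in\{-1,1\}^2$. For $\|\mu\|_1\le4$, define
$$G_\mu(y)=\tfrac14(1+\mu\cdot y/8).$$
This law is affine in $\mu$, has all its probabilities in $[1/8,3/8]$, and satisfies $\mathbb E[8Y]=\mu$. Take
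$$\mathcal H=\{8Y_1,8Y_2\},\qquad\mathcal S=\{(-1)^{|z|},-(-1)^{|z|}\}.$$

Identify records with sets of diagnoses. For even $k\ge2$ and $N\ge k+1$, consider two chains $z^0,\dots,z^k,z^{k+1}=o$:

- **Upward:** $z^j=\{2,\dots,j+1\}$ for $j\le k$, and $o=z^k\cup\{1\}$. The *mover* is MA.
- **Downward:** $z^j=\{1,\dots,k+1-j\}$ for $j\le k$, and $o=\varnothing$. The mover is TM.

Let $\beta$ be the mover's alteration bound, $\beta'$ the other agent's, and $r=\beta/(1-\beta)$. Let $p$ be a distribution on records with positive masses $p_j=p(z^j)$ and $p_o=p(o)$. Choose $e_0,\dots,e_k\ge0$, with $e_j=0$ for odd $j$, and put
$$m_j=\sum_{i\le j}(-r)^{j-i}e_i,\qquad S=\sum_{j=0}^k|m_j|.$$
Then $(-1)^jm_j\ge0$ and, with $m_{-1}=0$,
$$(1-\beta)m_j+\beta m_{j-1}=(1-\beta)e_j.\tag{6}$$

**Lemma 3.** *Suppose that*
$$|m_j|\le p_j/2\ \text{ for all }j,\qquad S\le\beta'p_o/4.\tag{7}$$
*For the downward chain, suppose also that $r>1$. Assume one of the following:*

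*(a) $\sum_je_j^2/p_j\le1/(4n)$;*

*(b) $2e_j/p_j\le\varepsilon$ for every $j$.*

*Then there are two models satisfying Assumptions 1, 2, and 4, with the same $\pi$, in which every true-record law lies between $p/2$ and $3p/2$. Their misreporting rates differ by $\gtrsim m_k$, and every estimator has expected error $\gtrsim m_k$ in one of them. Under (b), their observed laws are identical.*

**Proof.** *Anchor laws.* Let $\sigma$ be the common first coordinate of $z^0,\dots,z^k$, so $o_1=1-\sigma$. Put $\gamma_j=m_j/p_j\in[-1/2,1/2]$. At $z^j$, Models I and II use the laws $F_j$ and $F_j'$ with respective parameters
$$\mu_j=\big(\sigma,\ \sigma+(1-2\sigma)\gamma_j\big),\qquad\mu_j'=\Big(\sigma-\frac{(1-2\sigma)\gamma_j}{1-\gamma_j},\ \sigma\Big).$$
At every other record $z$, both use $\mu=(z_1,z_1)$. All these parameters have $\ell_1$ norm at most 3. Write $F_o$ for the law at $o$.

The function $8Y_1$ is a bridge in Model I, and $8Y_2$ is a bridge in Model II. In each model, the other function's residual alternates in sign along the chain and vanishes elsewhere. Thus Assumption 4 holds with $B=9$. Comparing parameters gives
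$$p_jF_j=(p_j-m_j)F_j'+m_jF_o.\tag{8}$$

*Reporting.* Records off the chain keep their mass under $p$ and are reported truthfully. The remaining masses are as follows, for $0\le j\le k$.

| Agent | (True, reported) | Model I | Model II |
|---|---|---|---|
| Mover | $(z^j,z^j)$ | $(1-\beta)p_j$ | $(1-\beta)(p_j-m_j+e_j)$ |
| Mover | $(z^j,z^{j+1})$ | $\beta p_j$ | $\beta(p_j-m_j)$ |
| Mover | $(o,o)$ | $p_o$ | $p_o+\beta m_k$ |
| Other | $(z^j,z^j)$ | $p_j$ | $p_j-m_j$ |
| Other | $(o,z^j)$ | $\lvert m_j\rvert$ | $\lvert m_j\rvert+m_j$ |
| Other | $(o,o)$ | $p_o-S$ | $p_o-S$ |

All entries are nonnegative. By (6), each report has the same total mass in both models. Both are therefore probability models, with the same $\pi$.

Every alteration has the permitted direction. The mover alters each record with probability at most $\beta$. The other agent alters only $o$, with probability at most $2S/(p_o-S)\le\beta'$. Condition (7), together with $0\le e_j\le m_j$ for even $j$, puts every true-record law between $p/2$ and $3p/2$.

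*Observed laws.* By (8), the other agent has the same law of $(X,Y)$ in both models. So does the mover on $\{X=o\}$. On $\{X=z^j\}$, equations (6) and (8) show that the mover's Model I measure minus its Model II measure is
$$(1-\beta)e_j(F_o-F_j').\tag{9}$$

Each of the four cells at $z^j$ has Model I mass at least $(1-\beta)p_j/8$, and $|F_o(y)-F_j'(y)|\le1/4$. Hence the one-sample $\chi^2$ divergence is at most $2\sum_je_j^2/p_j$. Under (a), the divergence between the full samples is at most $\exp(1/2)-1<1$. Their total variation distance is then at most $1/2$.

Under (b), modify Model II by giving the mover's truthfully reported $z^j$ records the anchor law
$$\frac{(p_j-m_j)F_j'+e_jF_o}{p_j-m_j+e_j}.$$
This is within total variation $2e_j/p_j\le\varepsilon$ of $F_j'$, so Assumption 2 holds with the same kernel. The modification cancels (9) exactly.

*Separation.* For the upward chain, the two values of $\theta$ differ by $\beta m_k$. For the downward chain, they differ by $\sum_jm_j$. In that case $|m_j|\ge r|m_{j-1}|$ and $r>1$, so
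$$\sum_jm_j=m_0+(m_1+m_2)+\dots+(m_{k-1}+m_k)\ge(1-1/r)m_k.$$
Since $\pi\le1$ is common to both models, the misreporting rates differ by at least as much.

Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) bounds the larger expected error below by half this difference times one minus the total variation distance. This proves the lemma. ∎

### A.6. Proofs for Theorem 2 and Corollary 1

The bounds on the true-record laws in Lemma 3 give overlap with $W=3$. Let $c_0=(1-q)/2$ and $\eta=\max(n^{-1/2},\varepsilon)$. Let $\delta>0$ be a sufficiently small constant. Any $e_j$ not specified below is zero. Every choice of $k$ below is $O(\log n)$, so it suffices to have $N\ge\kappa\log n$.

*The upcoding term.* Use the upward chain with $p_j=c_0q^j$ and $p_o=c_0q^{k+1}$. Put the remaining mass, which is at least $1/2$, on $\{1\}$. Both models then satisfy Assumption 5 with $K=1/q$, and $\pi\ge1/2$.

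Suppose $\beta_+>1/2$. Let $k$ be the least even integer at least 2 with $(q/\rho_+)^k\le\eta$, and set $e_0=\delta(q/\rho_+)^k$. Then
$$|m_j|=\delta q^k\rho_+^{j-k}\le\delta q^j,\qquad S\le\frac{\delta q^k\rho_+}{\rho_+-1},$$
so (7) holds. Since $e_0\le\delta\eta$ and $p_0=c_0$, condition (a) holds if $\eta=n^{-1/2}$, and (b) holds if $\eta=\varepsilon$. Minimality of $k$ gives $(q/\rho_+)^{k-2}\ge\eta$. Therefore
$$m_k=\delta q^k\ge\delta q^2\eta^{1/(1+\alpha_+)}.$$

If $\beta_+\le1/2$, take $k=2$ and $e_0=\delta\eta$. The same conditions hold, and $m_2=\delta r^2\eta$. In both cases, Lemma 3 gives the first term.

*The downcoding term.* If $\alpha_-<1/2$, this term is dominated by the first. Otherwise $r=\rho_->1$. Use the downward chain with $p_j=c_0q^{k-j}$, and put the remaining mass, at least $1/2$, on $o$. Since $|z^j|=k+1-j$, Assumption 5 again holds with $K=1/q$. Also, $\pi\ge(1-q^{k+1})/2\ge1/4$ for large $k$.

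If $\alpha_->1/2$, let $k$ be the least even integer with $q^k\le1/n$, and set $e_0=\delta\min(q,1/\rho_-)^k$. Then $|m_j|=\rho_-^je_0\le\delta q^{k-j}$, which gives (7). Moreover, $e_0^2/p_0\le\delta^2/(c_0n)$, which gives (a). Finally,
$$m_k=\delta\min(\rho_-q,1)^k\gtrsim\psi_{\alpha_-}(1/n).$$

If $\alpha_-=1/2$, let $k$ be the largest even integer with $q^k\ge n^{-1/2}$. For even $j$, set $e_j=\delta q^{(k-j)/2}/\sqrt{nk}$. Since $\rho_-=q^{-1/2}$,
$$|m_j|=(\lfloor j/2\rfloor+1)\frac{\delta q^{(k-j)/2}}{\sqrt{nk}}\le\delta\sqrt k\,n^{-1/4}q^{k-j}.$$
Thus (7) holds for large $n$. Also, $\sum_je_j^2/p_j\le\delta^2/(c_0n)$, so (a) holds. Now $m_k\ge(\delta/2)\sqrt{k/n}\gtrsim\sqrt{\log n/n}$.

The larger of the two lower bounds is at least half their sum. This proves Theorem 2.

For the upper bound in Corollary 1, apply Theorem 1 to both models and let $n\to\infty$. The estimator has the same distribution in both, so the triangle inequality bounds the difference of their rates. For the lower bound, use the upward construction with $\eta=\varepsilon>0$ and condition (b). ∎

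### A.7. Proof for Theorem 3

For the upper bound, we may assume $V\le n$. Since $v\le v(N)$, Steps 2 and 3 of Appendix A.4 again give $\mathbb ED_\pm(\hat h)\lesssim\eta_\pm$. Apply Lemma 2 with $k=N+1$ and $\ell=N$, so that both tail terms vanish. Because $\beta_-\ne1/2$, we have $v(N)\lesssim\rho_-^N$. Step 4 completes the bound.

For the lower bound, let $\eta=\max(n^{-1/2},\varepsilon)$. If $\rho>1$, let the mover be an agent attaining $\rho$, and let $k$ be the largest even integer at most $N-1$. If $\rho=1$, let the mover be MA and take $k=2$.

Put $p_0=p_o=1/3$, and distribute the remaining mass over $z^1,\dots,z^k$ in proportion to $\rho^j$. Then $p_j\gtrsim\rho^{j-k}$ and $\pi\ge1/3$. Set $e_0=\delta\min(\rho^{-k},\eta)$ and all other $e_j=0$. We have $|m_j|\le\delta\rho^{j-k}$ and $S\lesssim\delta$. For small $\delta$, condition (7) and one of (a) and (b) hold. Lemma 3 applies with
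$$m_k=r^ke_0\gtrsim\min(1,\rho^N\eta).\qquad\blacksquare$$

### A.8. Proof of Proposition 2

Define $\ell$ and $\eta_-$ using the new value of $t$, and keep $\eta_+=\sqrt{V/n}+\varepsilon$. Redefine $v(j)=\rho_-^{\min(j,\ell)}$. For $s\in\mathcal S$ and $\omega\in[0,\nu]^N$, let
$$\varphi_{s,\omega}(x,c)=\mathbf 1\{|x|\le\ell\}\sum_{z\le x}z_1s(z,c)\prod_{i:z_i=1}\frac1{1-\omega_i}\prod_{i:x_i>z_i}\frac{-\omega_i}{1-\omega_i}.$$
In $D_-$, replace $X_1v(|X|)s(X,C)$ by $\varphi_{s,\omega}(X,C)$, and take the supremum over $\omega$ as well. These functions vanish when $x_1=0$ and satisfy $|\varphi_{s,\omega}|\le v(|x|)$.

In one coordinate, omission with probability $\omega_i$ is inverted by
$$(f(0),f(1))\mapsto\Big(f(0),\frac{f(1)-\omega_if(0)}{1-\omega_i}\Big).$$
The sum defining $\varphi$ is the tensor product of these inverses. At the true $\omega$, it follows that
$$\mathbb E_-[\varphi_{s,\omega}(X,C)\mid X^*=z,C=c]=z_1s(z,c)\qquad\text{for }|z|\le\ell.$$
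For $|z|>\ell$, this conditional expectation is at most $v(\ell)$ in absolute value. Thus (2) holds with $\varphi_{s,\omega}$ as the test function, and Lemma 2 follows as before.

It remains to bound $\Delta_-$. On $n$ sample points, $\varphi_{s,\omega}$ uses the values of $s$ at no more than $n2^\ell$ points. By Sauer's lemma, there are at most $(n2^\ell+1)^V$ patterns of these values. Also, $\varphi_{s,\omega}/v$ is $O(\ell)$-Lipschitz in $\omega$ in the maximum norm, and $\ell\lesssim\log n$.

Combine these patterns with a grid for $\omega$ and a net for $\mathcal H$. The functions $(h-1)\varphi_{s,\omega}/v$ then have an empirical $L^2$ net of radius $O(1/n)$ and log size $O((V+N)\log n)$. After symmetrization, apply the sub-Gaussian maximal inequality to the net and Cauchy–Schwarz to the approximation error. This gives
$$\mathbb E\Delta_-\lesssim\sqrt{t\,\mathbb E_-v(|X|)^2}.$$
The bounds (4) hold for the new $v$ and $t$ by the same geometric sums. Steps 3 and 4 of Appendix A.4 complete the proof. ∎
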